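# A Short Convergence Proof for Distributed Iterative Hessian Sketching, with the Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the distributed iterative Hessian sketch as a solver for the least-squares problem that estimates the Markov parameters of a linear system. Wang and Anderson state that, with $r$ workers and sub-Gaussian sketches of size $s\gtrsim d/\rho^2$ in dimension $d$, the error contracts at rate $\rho/\sqrt r$. We show that this is false for large $r$, and that their probability bound for Hadamard sketches is false even for one worker. We then give an elementary proof of a corrected theorem. For sub-Gaussian sketches it keeps their hypotheses and their probability, and gives the rate $\max\{\rho/\sqrt r,\,c_0d/s\}$. The second term is unavoidable, and it is inactive whenever $r\le\rho^{-2}$. If the workers pool their Hessians, the same proof gives $\rho/\sqrt r$ for every $r$.

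## 1 Introduction

Fitting a linear model to a long trajectory leads to a very tall least-squares problem. The iterative Hessian sketch of Pilanci and Wainwright (2016) solves such problems by Newton steps with a randomly compressed Hessian. In the distributed version (DIHS) of Bartan and Pilanci (2020), several workers compute independent steps and a central node averages them. Wang and Anderson (2021) applied DIHS to system identification. Their main theorem says that $r$ workers improve the contraction factor by $\sqrt r$.

Our aim is a short, complete proof of that theorem. The printed statement cannot be proved, because it is false. We show what has to change and prove the corrected statement.

### 1.1 Problem Setting

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The ratio of the extreme singular values of $U$ is $\kappa(U)$.

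The system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t$$
has outputs $y_t\in\mathbb R^p$, independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I_m)$, and independent Gaussian noises $w_t,v_t$. It is observed for $\bar N=N+T-1$ steps. Put $d=mT$. Let $U\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{N\times p}$ have rows $(u_t^\top,\dots,u_{t-T+1}^\top)$ and $y_t^\top$, for $T\le t\le\bar N$. The first $T$ Markov parameters are estimated by the transpose of
$$X^{\rm LS}=\operatorname*{argmin}_X\|Y-UX\|_F^2 .$$
Throughout, $\Lambda=\log^2(2d)\log^2(2\bar Nm)$.

### 1.2 Motivation

Let $\rho\in(0,1/2)$ and $N\ge cd\Lambda$. Theorem 1 of Wang and Anderson (2021) asserts that the DIHS iterates satisfy
$$\|X_t-X^{\rm LS}\|_F\le2\Big(\frac{\rho}{\sqrt r}\Big)^t\|X^{\rm LS}\|_F, \tag{1}$$
except with probability

- **(WA1)** at most $e^{-\Lambda}+c_1rt\,e^{-c_2s\rho^2}$, for sub-Gaussian sketches with $s\ge c_0d/\rho^2$;
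- **(WA2)** at most $e^{-\Lambda}+c_1rt\,e^{-c_2s\rho^2/\log^4(dp)}$, for randomized orthogonal system (ROS) sketches with $s\ge c_0d\log^4(dp)/\rho^2$.

Their proof applies a first-order optimality condition to the average of the workers' minimizers. That condition belongs to the minimizer of the averaged objective, which is a different point. The proof also imports three substantial results: Gaussian-width bounds on tangent cones, a model-averaging theorem, and a bound on $\kappa(U)$ that rests on chaining. We use none of them.

### 1.3 Related work

**System identification:** Oymak and Ozay (2019, Lemma C.2) derive $\kappa(U)\le2$ from the restricted isometry theorem of Krahmer, Mendelson and Rauhut (2014). We prove this bound directly, by controlling a Toeplitz matrix through its Fourier symbol. That idea appears in Meckes (2007). It was applied to input matrices by Djehiche, Mazhar and Rojas (2019) and by Sarkar, Rakhlin and Dahleh (2019).

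**Distributed optimization:** The linear error recursion for averaged Newton steps, and the cancellation of its first-order term, are in Shamir, Srebro and Zhang (2014). The closest results to ours are those of Wang, Gittens and Mahoney (2017) and Wang, Roosta-Khorasani, Xu and Mahoney (2018). The latter obtain the rate $\eta/\sqrt r+\eta^2/(1-\eta)$ when each sketch has distortion at most $\eta$ and the stacked sketch has distortion at most $\eta/\sqrt r$. Our identity (6) is a closed form of this split into first- and second-order terms. We bound the mean of the squared distortions instead of their maximum, which replaces $\rho^2$ by $d/s$ at no cost in probability.

The obstacle to (WA1) is the well-known inversion bias (Dereziński and Mahoney, 2019; Dereziński et al., 2021). For Gaussian sketches, Bartan and Pilanci (2020) remove it with the step size $(s-d-1)/s$. The algorithm of Wang and Anderson uses step size one.

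**Hadamard sketches:** We follow the plan of Tropp (2011), which controls row norms and then applies matrix concentration. Embedding bounds free of $N$ were given by Cohen, Nelson and Woodruff (2016). Lower bounds on the failure probability for specially chosen vectors appear in Bamberger, Krahmer and Ward (2021). Our counterexample has to use the Gaussian data of the model.

### 1.4 Contribution

- We prove the corrected theorem from one matrix identity and the three standard facts of Section 2. The sub-Gaussian case, including the bound on $\kappa(U)$, needs only a net and the scalar Bernstein inequality. There are no variational inequalities, series expansions, Gaussian widths or chaining.
- We recover (WA1) exactly when $s\ge c_0d\sqrt r/\rho$ also holds, and show that this condition is necessary up to a constant. For the pooled update, which is the one the original optimality condition describes, we recover (WA1) with no extra condition.
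- We disprove (WA2) and prove a replacement. Its probability bound is weaker than the printed one, and we do not claim that it is optimal.

## 2 Background

**(F1) Nets** (Vershynin, 2018, Corollary 4.2.13). The unit sphere of $\mathbb R^k$ has a $\frac14$-net of at most $9^k$ points, so that of $\mathbb C^k$ has one of at most $81^k$ points. For a symmetric, respectively Hermitian, matrix $Z$, we have $\|Z\|\le2\max_q|q^*Zq|$ over the net. Indeed, moving a unit vector to its nearest net point changes the quadratic form by at most $\|Z\|/2$.

**(F2) Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.6 and Theorem 2.8.2). Let $\xi_j$ be independent, with $\mathbb E\xi_j^2=1$ and $\mathbb Ee^{\lambda\xi_j}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. There is $c_\sigma>0$, depending only on $\sigma$, such that for real $\alpha_j$ and $\tau\ge0$,
$$\mathbb P\Big(\Big|\sum_j\alpha_j(\xi_j^2-1)\Big|>\tau\Big)\le2\exp\Big(-c_\sigma\min\Big\{\frac{\tau^2}{\sum_j\alpha_j^2},\frac{\tau}{\max_j|\alpha_j|}\Big\}\Big).$$

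**(F3) Matrix Laplace bound** (Ahlswede and Winter, 2002). For independent symmetric $d\times d$ matrices $Z_j$ and $\lambda>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)>\tau\Big)\le d\,e^{-\lambda\tau}\prod_j\|\mathbb Ee^{\lambda Z_j}\| .$$
This is Markov's inequality followed by repeated use of the Golden–Thompson inequality. We need it only for ROS sketches.

## 3 Distributed Iterative Hessian Sketch

All sketches $S\in\mathbb R^{s\times N}$ are independent of each other and of the data. They are normalized by $\mathbb ES^\top S=sI$, as the factor $1/s$ in Wang and Anderson's algorithm requires. We treat two families.

- **Sub-Gaussian:** The rows $a^\top$ are independent, with $\mathbb Eaa^\top=I$ and $\mathbb Ee^{\langle a,q\rangle}\le e^{\sigma^2\|q\|^2/2}$ for all $q$. This covers i.i.d. sub-Gaussian entries of unit variance. Gaussian and Rademacher entries have $\sigma=1$.
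- **ROS:** The $s$ rows are sampled uniformly, with replacement, from the rows of $\sqrt N\,F\operatorname{diag}(\nu)$. Here $F$ is the orthogonal Walsh–Hadamard matrix, with entries $\pm N^{-1/2}$, and $\nu$ is uniform on $\{\pm1\}^N$. If necessary, $U$ is first padded with zero rows, which affects none of our bounds.

At iteration $t$, worker $i$ draws a fresh sketch $S_i$ and forms $W_i=\frac1sU^\top S_i^\top S_iU$. With the gradient $g_t=U^\top(UX_t-Y)$, it minimizes $\frac1{2s}\|S_iU(X-X_t)\|_F^2+\langle g_t,X\rangle$. DIHS averages the $r$ minimizers:
$$X_{t+1}=X_t-\frac1r\sum_{i=1}^rW_i^{-1}g_t. \tag{2}$$
Minimizing the average of the $r$ objectives gives instead the *pooled update*
$$X_{t+1}=X_t-\Big(\frac1r\sum_{i=1}^rW_i\Big)^{-1}g_t, \tag{3}$$
for which the workers send $d\times d$ matrices.

We take $X_0=0$, as (1) implicitly does. For another starting point, replace $\|X^{\rm LS}\|_F$ by $\|X_0-X^{\rm LS}\|_F$. A run in which a required inverse does not exist counts as a failure.

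### 3.1 Convergence Analysis

Below, $c,c_0,c_2$ are positive constants. They are absolute, except that $c_0$ and $c_2$ depend on $\sigma$ in the sub-Gaussian case.

**Theorem 1.** *Let $\rho\in(0,1/2)$, $N\ge cd\Lambda$ and $r,t\ge1$. Assume one of the following.*

- *The sketches are sub-Gaussian and $s\ge c_0d/\rho^2$. Put*
$$b=c_0d/s,\qquad \delta=3e^{-c_2s\rho^2}.$$
- *The sketches are ROS and $s\ge c_0L\log(2d)/\rho^2$ for some $L\ge d$. Put*
$$b=c_0L\log(2d)/s,\qquad\delta=e^{-L/2}+3e^{-c_2s\rho^2/L}.$$

*Then, with probability at least $1-e^{-\Lambda}-rt\delta$,*
$$\|X_t-X^{\rm LS}\|_F\le2\epsilon^t\|X^{\rm LS}\|_F,$$
*where $\epsilon=\max\{\rho/\sqrt r,\,b\}$ for DIHS (2), and $\epsilon=\rho/\sqrt r$ for the pooled update (3).*

All proofs are in Appendix A.

**Remark.** For sub-Gaussian sketches, the hypotheses and the probability are those of (WA1). The conclusion for DIHS is (1) as soon as $s\ge c_0d\sqrt r/\rho$. This holds automatically when $r\le\rho^{-2}$.

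**Remark.** Let $G$ be the matrix of true Markov parameters. On the same event,
$$\|X_t-G^\top\|_F\le2\epsilon^t\|X^{\rm LS}\|_F+\|X^{\rm LS}-G^\top\|_F .$$
Since $\epsilon<1/2$, Wang and Anderson's conclusion that DIHS reaches the statistical accuracy of least squares geometrically fast remains valid.

The next result shows that both parts of the original theorem need correction.

**Theorem 2.** *Assume the measurement noise is nondegenerate, so that $X^{\rm LS}\ne0$ almost surely. Consider DIHS with $t=1$.*

1. *Let the sketches be Gaussian with $s\ge2d+6$, and fix data with $\kappa(U)\le2$. With probability at least $1-64s/(rd^2)$,*
$$\|X_1-X^{\rm LS}\|_F\ge\frac d{4s}\|X^{\rm LS}\|_F .$$
*In particular, if $s<d\sqrt r/(8\rho)$, then (1) holds with probability at most $1/(s\rho^2)$.*
2. *Let the sketch be ROS, with $m=T=r=1$, $p=2$, $\rho=1/8$, $N=2^{k^2}$ and $s=k^4$. For all large integers $k$, (1) fails with probability at least $e^{-5k^3}$.*

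*Consequently, (WA1) and (WA2) are false for every choice of their constants.*

## 4 Conclusion

The error of an averaged sketched Newton step has a linear part, which shrinks as $r^{-1/2}$, and a quadratic part, which does not shrink. Separating them gives a short convergence proof. It also determines, up to a constant, how many workers the rate $\rho/\sqrt r$ allows for the sub-Gaussian class. The best failure probability for ROS sketches in this model is not settled here.

## Appendix A. Proofs and auxiliary results

Fix data with $U$ of full column rank, and write $U=QR$ with $Q^\top Q=I_d$. Define
$$\Delta_t=R(X_t-X^{\rm LS}),\qquad H_i=\tfrac1sQ^\top S_i^\top S_iQ,\qquad E_i=H_i-I,\qquad \bar E=\tfrac1r\sum_iE_i .$$
Then $W_i=R^\top H_iR$, and the normal equations give $g_t=R^\top\Delta_t$. Hence
$$\Delta_{t+1}=(I-M)\Delta_t,\qquad M=\begin{cases}\frac1r\sum_iH_i^{-1}&\text{for (2)},\\[2pt] (I+\bar E)^{-1}&\text{for (3)}.\end{cases} \tag{4}$$
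Apart from independence, the only property of the sketches that we use is the tail bound
$$\mathbb P(\|E_i\|>\tau)\le Ke^{-\gamma\tau^2},\qquad\mathbb P(\|\bar E\|>\tau)\le Ke^{-r\gamma\tau^2}\qquad(0<\tau\le1). \tag{5}$$

**Lemma 3.**

1. *Sub-Gaussian sketches satisfy (5) with $K=2\cdot9^d$ and $\gamma=c_\sigma s/4$.*
2. *For ROS sketches and $L\ge d$, there is a set of good sign vectors $\nu$, of probability at least $1-e^{-L/2}$, with the following property. Conditionally on any good sign vectors for the $r$ workers, (5) holds with $K=2d$ and $\gamma=s/(512L)$.*

*Proof.* Both $E_i$ and $\bar E$ have the form $\frac1\ell\sum_{j=1}^\ell(z_jz_j^\top-I)$, with $\ell=s$ and $\ell=rs$ respectively. Here $z_j=Q^\top a_j$, and the $a_j^\top$ are the sketch rows involved.

*Part 1.* For a unit vector $q$, apply (F2) at level $\tau/2$ with $\xi_j=\langle a_j,Qq\rangle$ and $\alpha_j=1/\ell$. The resulting bound is $2e^{-c_\sigma\ell\tau^2/4}$. Take a union bound over the net in (F1).

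*Part 2.* Let $z$ come from one sampled row. Since $F$ is orthogonal, $\mathbb E[zz^\top\mid\nu]=I$. Unconditionally, $z$ is distributed as $Q^\top\nu$. With an independent $g\sim\mathcal N(0,I_d)$,
$$\mathbb Ee^{\|z\|^2/4}=\mathbb Ee^{\langle Qg,\nu\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}\le e^{L/2}.$$
Call $\nu$ good if $\mathbb E[e^{\|z\|^2/4}\mid\nu]\le e^L$. By Markov's inequality this has probability at least $1-e^{-L/2}$. Condition on good signs, so that all sampled rows are independent.

Let $|\lambda|\le1/(16L)$ and $y=\|z\|^2$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives
$$e^{\lambda zz^\top}\preceq I+\lambda zz^\top+\lambda^2\Psi,\qquad\Psi=\tfrac12\,y\,e^{|\lambda|y}zz^\top .$$
If $y\le16L$, then $\Psi\preceq22L\,zz^\top$. If $y>16L$, then
$$\|\Psi\|\le\tfrac12y^2e^{y/16}\le256e^{y/8}\le256e^{y/4-2L}.$$
Thus $\mathbb E\Psi\preceq(22L+256e^{-L})I\preceq128L\,I$, and so $\mathbb Ee^{\lambda(zz^\top-I)}\preceq e^{128L\lambda^2}I$. Apply (F3) to $\pm(z_jz_j^\top-I)$ at level $\ell\tau$, with $\lambda=\tau/(256L)$. This gives the bound $2d\,e^{-\ell\tau^2/(512L)}$. ∎

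The next proposition is the whole convergence argument.

**Proposition 4.** *Let $E_1,\dots,E_r$ be independent and satisfy (5). Suppose that $16\log(1+K)/\gamma\le b\le\rho^2<1/4$, and define $\epsilon$ as in Theorem 1. Then $\|I-M\|\le\epsilon$ with probability at least $1-3re^{-\gamma\rho^2/16}$.*

*Proof.* By (5), each of the $r+1$ inequalities
$$\|\bar E\|\le\frac{\rho}{2\sqrt r},\qquad\|E_i\|\le\frac12\quad(1\le i\le r)$$
fails with probability at most $Ke^{-\gamma\rho^2/4}\le e^{-\gamma\rho^2/16}$. Suppose that they all hold. For the pooled update,
$$\|I-M\|=\|\bar E(I+\bar E)^{-1}\|\le2\|\bar E\|\le\rho/\sqrt r,$$
as required.

For DIHS, put $\eta_i=\min\{\|E_i\|,1\}$ and average the identity
$$I-H_i^{-1}=E_i-E_i^2H_i^{-1}. \tag{6}$$
Since $\|H_i^{-1}\|\le2$, we obtain
$$\|I-M\|\le\frac\epsilon2+\frac2r\sum_i\eta_i^2 .$$
It remains to bound the unconditional probability that the last term exceeds $\epsilon/2$. By (5), $\mathbb P(\gamma\eta_i^2/2>x)\le Ke^{-2x}$ for all $x>0$. Therefore
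$$\mathbb Ee^{\gamma\eta_i^2/2}\le1+\int_0^\infty e^x\,Ke^{-2x}\,dx=1+K\le e^{\gamma\epsilon/16}.$$
Independence, Markov's inequality and $r\epsilon\ge\rho^2$ now give
$$\mathbb P\Big(\sum_i\eta_i^2>\frac{r\epsilon}4\Big)\le e^{r\gamma\epsilon/16-r\gamma\epsilon/8}\le e^{-\gamma\rho^2/16}.$$
In total we have excluded $r+2\le3r$ events. ∎

To pass from $\Delta_t$ back to $X_t-X^{\rm LS}$, we need $U$ to be well conditioned.

**Lemma 5.** *If $N\ge cd\Lambda$ for a large enough absolute constant $c$, then $\kappa(U)\le2$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* Scale so that $\sigma_u=1$. For large $c$ we have $N\ge8T$. Given an integer interval $J\subseteq[1,\bar N]$, replace $u_a$ by zero for $a\notin J$, and form the rows $(u_t^\top,\dots,u_{t-T+1}^\top)$ for all $t\in\mathbb Z$. Let $\Gamma_J\in\mathbb R^{d\times d}$ be the sum of their outer products.

For $J=[1,\bar N]$, the rows with $T\le t\le\bar N$ make up $U$. Earlier rows involve only $u_1,\dots,u_{T-1}$, and later rows involve only $u_{N+1},\dots,u_{\bar N}$. Hence
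$$\Gamma_{[1,\bar N]}-\Gamma_{[1,T-1]}-\Gamma_{[N+1,\bar N]}\preceq U^\top U\preceq\Gamma_{[1,\bar N]} .$$
It suffices to show that $\|\Gamma_J-|J|I\|\le N/8$ for these three intervals. The eigenvalues of $U^\top U$ then lie between $N-T-3N/8\ge N/2$ and $\bar N+N/8\le2N$.

The $(j,k)$ block of $\Gamma_J-|J|I$ is $\Phi_{k-j}$, where
$$\Phi_h=\sum_{a,a'\in J,\ a-a'=h}u_au_{a'}^\top-|J|\,\mathbf 1_{h=0}\,I_m\qquad(|h|<T).$$
Reading $k-j$ modulo $2T-1$ makes this matrix a principal submatrix of a block circulant matrix with $2T-1$ block rows. The discrete Fourier transform block-diagonalizes the latter, so
$$\|\Gamma_J-|J|I\|\le\max_{\omega^{2T-1}=1}\|Z_\omega\|,\qquad Z_\omega=\sum_{|h|<T}\omega^h\Phi_h .$$
Each $Z_\omega$ is a Hermitian $m\times m$ matrix.

Fix $\omega$ and a unit vector $q\in\mathbb C^m$, and stack $(u_a)_{a\in J}$ into a standard Gaussian vector $u$. Then $q^*Z_\omega q=u^\top Pu-\operatorname{tr}P$, where
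$$P=\operatorname{Re}(\Omega\otimes\bar qq^\top),\qquad\Omega_{aa'}=\omega^{a-a'}\mathbf 1_{|a-a'|<T}\quad(a,a'\in J).$$
The Hermitian matrix $\Omega$ has fewer than $2T$ nonzero entries in each row, all of modulus one. So $P$ is symmetric, with $\|P\|\le2T$ and $\|P\|_F^2\le2T\bar N\le4TN$. Diagonalizing $P$ and applying (F2) gives
$$\mathbb P(|q^*Z_\omega q|>N/16)\le2e^{-c'N/T}$$
for an absolute constant $c'>0$.

A union bound over the net in (F1), the roots $\omega$ and the three intervals bounds the failure probability by $12T\cdot81^me^{-c'N/T}$. Since $N/T\ge cm\Lambda$ and $\Lambda\ge(\log2)^3\log(2T)$, this is at most $e^{-\Lambda}$ for large $c$. ∎

### A.1 Proof of Theorem 1

By Lemma 5 we may fix data with $\kappa(U)\le2$, at a cost of $e^{-\Lambda}$ in probability. For ROS sketches, also fix good signs for all $rt$ sketches, at a further cost of $rte^{-L/2}$.

Take $K$ and $\gamma$ from Lemma 3.

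- For sub-Gaussian sketches, $\gamma b=c_\sigma c_0d/4$ and $\log(1+K)\le3d$.
- For ROS sketches, $\gamma b=c_0\log(2d)/512$ and $\log(1+K)\le2\log(2d)$.

So $\gamma b\ge16\log(1+K)$ for large $c_0$. The assumption on $s$ says exactly that $b\le\rho^2$. By Proposition 4, $\|I-M\|\le\epsilon$ in each of the first $t$ iterations, except with probability $3rte^{-\gamma\rho^2/16}$. These costs sum to $e^{-\Lambda}+rt\delta$, with $c_2=c_\sigma/64$ and $c_2=2^{-13}$ respectively. Finally, (4) gives
$$\|X_t-X^{\rm LS}\|_F\le\|R^{-1}\|\,\epsilon^t\,\|R\|\,\|X^{\rm LS}\|_F\le2\epsilon^t\|X^{\rm LS}\|_F.\qquad∎$$

### A.2 Proof of Theorem 2

*Part 1.* The matrix $S_iQ$ has independent standard Gaussian entries. For a unit vector $q$, the variable $q^\top H_i^{-1}q$ is therefore distributed as $s/\chi^2_{s-d+1}$. To see this, rotate $q$ to $e_1$. Then $s/(H_i^{-1})_{11}$ is the squared distance from the first column of $S_iQ$ to the span of the other columns. The mean and variance of $s/\chi^2_{s-d+1}$ are
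$$\frac s{s-d-1}\ge1+\frac ds\qquad\text{and}\qquad\frac{2s^2}{(s-d-1)^2(s-d-3)}\le\frac{16}s .$$

The variable $\theta_i=\operatorname{tr}(\Delta_0^\top H_i^{-1}\Delta_0)/\|\Delta_0\|_F^2$ is a convex combination of such variables. It has the same mean and no larger variance. The $\theta_i$ are independent, so by Chebyshev's inequality their average $\bar\theta$ is at least $1+d/(2s)$, except with probability $64s/(rd^2)$. On this event, (4) and the Cauchy–Schwarz inequality give
$$\|\Delta_1\|_F\ge\frac{|\langle\Delta_0,\Delta_1\rangle|}{\|\Delta_0\|_F}=(\bar\theta-1)\|\Delta_0\|_F\ge\frac d{2s}\|\Delta_0\|_F .$$
Returning to the original coordinates loses a factor of at most $\kappa(U)\le2$. If $s<d\sqrt r/(8\rho)$, then $d/(4s)>2\rho/\sqrt r$ and $64s/(rd^2)<1/(s\rho^2)$. This proves Part 1.

To refute (WA1), fix $m,T,\rho$, take $r=s^3$ and $N=s^2$, and let $s\to\infty$. The hypotheses of (WA1) eventually hold, and it asserts that the probability of (1) tends to one. By Part 1 and Lemma 5, that probability tends to zero.

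*Part 2.* Scale so that $\sigma_u=1$. The vector $g=F\operatorname{diag}(\nu)U$ is standard Gaussian in $\mathbb R^N$ and is independent of the sampled indices $j_1,\dots,j_s$. The matrix $H_1$ is the scalar
$$H_1=\frac N{s\|g\|^2}\sum_{l=1}^sg_{j_l}^2 .$$
Consider the three independent events
$$j_1=\dots=j_k=1,\qquad6k^3\le g_1^2\le7k^3,\qquad\sum_{j\ge2}g_j^2\le2N .$$
The first has probability $2^{-k^3}$. The second has probability at least $e^{-4k^3}$ for large $k$, by the formula for the Gaussian density. The third has probability at least $1/2$, by Markov's inequality. For large $k$, all three therefore occur with probability at least $e^{-5k^3}$.

When they do, $\|g\|^2\le3N$, and so $H_1\ge6k^4/(3s)=2$. By (4),
$$\|X_1-X^{\rm LS}\|_F=(1-H_1^{-1})\|X^{\rm LS}\|_F\ge\tfrac12\|X^{\rm LS}\|_F,$$
which violates (1) because $2\rho=1/4$.

The hypotheses of (WA2) hold for large $k$. Both $\Lambda$ and $s\rho^2/\log^4(dp)$ are at least a positive constant times $k^4$. So (WA2) allows a failure probability of only $e^{-\Omega(k^4)}$, which is eventually smaller than $e^{-5k^3}$. ∎
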